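\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,framed}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{Diffusion Auctions with Commissioned Intermediaries:\\
The Exponential Price of Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how efficient an auction can be when its intermediaries are paid a fixed percentage of the deals they carry. A seller has $K$ heterogeneous commodities, and buyers with arbitrary valuations reach her through a tree with at most $D$ layers of intermediaries. Under this contract, the VCG mechanism can reward an intermediary for hiding buyers. We propose the descending label auction, which is prior-free, truthful in expectation, individually rational and free of deficits. It makes full diffusion a dominant strategy for every intermediary and obtains an $\Omega(4^{-D}/\log K)$ fraction of the optimal welfare, whatever the number of agents. We then show that an exponential loss is unavoidable. No auction with these incentive and participation properties that does not subsidize buyers can guarantee more than an $O((25/26)^D)$ fraction, even with single-minded buyers and $2^{O(D)}$ commodities. For $D\ge\log\log K$, the best guarantee is therefore $2^{-\Theta(\min\{D,\log K\})}$. Computation is unrestricted throughout.
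\end{abstract}

\section{Introduction}
Brokers, affiliate networks and booking platforms are commonly paid by keeping a percentage of what their own customers pay. When one intermediary recruits another, she also takes a cut of the recruit's business. The contract is easy to audit, since nobody's income refers to deals outside her own branch. In an auction, however, its incentives are unclear. A new buyer changes who wins and at what price, and may lower the total paid by the branch that introduced her. The intermediary then prefers to keep her out.

Diffusion auctions, introduced by Li et al.~\cite{li17}, are designed so that participants want to pass the sale on. They have been extended to transaction costs~\cite{li18} and to multiple units~\cite{zhao18,kawasaki20}. Our starting point is the work of Li, Hao and Zhao~\cite{li22} on identical commodities, unit-demand buyers and a network of intermediaries. Their critical neighborhood auction is efficient and has no deficit. It achieves this with rewards computed from counterfactual markets. They leave open heterogeneous commodities, and single-minded buyers in particular. We allow arbitrary valuations over heterogeneous commodities, and we ask whether the ordinary percentage commission can do the work of those rewards.

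The closest line of research concerns revenue monotonicity, the requirement that \emph{total} revenue not fall when bidders join or raise their bids. VCG violates it with complements~\cite{ausubel06} and, for raised bids, even in matching markets~\cite{hartline26}. Rastegari et al.\ proved an impossibility for deterministic mechanisms~\cite{rastegari11}, and gave randomized mechanisms for known single-minded bidders whose welfare can be poor~\cite{rastegari09}. Goel and Khani~\cite{goel14} and Goel et al.~\cite{goel15} obtained constant or polylogarithmic welfare ratios for single-parameter bidders and identical items. Commissions demand monotonicity in \emph{every subtree} at once. Other work on intermediaries gives them different objectives, such as their clients' utility in facility location~\cite{babaioff16} or the profit of a monopolist in a single-item sale~\cite{liu26}.

We show that the cost of commissions is exponential in the number $D$ of layers. Our auction guarantees a $4^{-D}/(180\ln K)$ fraction of the optimal welfare on trees, for all valuations and without knowing $D$ (Theorems~\ref{thm:ic} and~\ref{thm:welfare}). Conversely, every incentive-compatible and individually rational commission auction without buyer subsidies loses a constant factor per layer, for up to $\Theta(\log K)$ layers (Theorem~\ref{thm:lower}). The loss is thus polynomial in $K$ at logarithmic depth. By contrast, in the tree markets of~\cite{li22} commissions cost nothing at any depth.

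The auction borrows several known ideas. Ordering agents so that nested groups are contiguous comes from the values of Owen~\cite{owen77} and Winter~\cite{winter89}. Setting a price scale from a sample follows~\cite{goldberg06}. Modified VCG objectives are used for revenue in~\cite{likhodedov05}, random rescaling of bids appears in~\cite{babaioff13}, and scaling a bid down to meet a budget is standard~\cite{balseiro15}. The new step is a random labeling of the tree under which all buyers can be served together, although each is priced against a different submarket.

\section{Preliminaries}
We first describe the market, and then define auctions with commissions.

\subsection{The Intermediary Model}
A seller $s$ has a set $M$ of $K\ge2$ commodities. The market is a finite tree rooted at $s$, whose other nodes are intermediaries and buyers. Buyers are leaves. For an agent $k$, let $d_k$ be the number of intermediaries strictly between $s$ and $k$. The \emph{depth} of the market is the largest $d_j$ of a buyer $j$. We write $B_i$ for the buyers below $i$, so $B_s$ contains all buyers.

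Buyer $j$ has a private valuation $v_j:2^M\to\mathbb{R}_+$ with $v_j(\emptyset)=0$. Delivering a bundle $X$ to her has a known cost $c_j(X)\ge0$, with $c_j(\emptyset)=0$, which the seller covers. In~\cite{li22}, this is the sum of the edge costs on her path.

Each intermediary privately knows her children, and chooses for each of them a set of commodities that she is willing to announce. The \emph{catalogue} $M_j$ of buyer $j$ is the intersection of these sets along her path. She can bid on and receive only subsets of $M_j$. The mechanism does not see agents who hear of no commodity. The invitations of~\cite{li22} are the \emph{all-or-nothing} case, in which each announced set is $M$ or $\emptyset$.

The \emph{net valuation} of $j$ is
\[
y_j(X)=\max\{v_j(X)-c_j(X),0\}\quad\text{if }X\subseteq M_j,
\qquad y_j(X)=0\quad\text{otherwise}.
\]
An allocation $A=(A_j)$ consists of disjoint bundles, and $|A|\le K$ denotes the number of nonempty ones. The optimal welfare is $W^*=\max_A\sum_jy_j(A_j)$.

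\subsection{Auction Model with Commissions}
A mechanism maps the reports to a random allocation and payments. The \emph{net payment} of a buyer is her payment minus her delivery cost. We denote its expectation by $p_j$ and put $P_i=\sum_{j\in B_i}p_j$.

\begin{defn}
In a \emph{commission auction}, $p_j\ge0$ for every buyer at every report profile, and each intermediary $i$ receives a fixed fraction $\varepsilon_i>0$ of the net payments of $B_i$. The rates sum to at most $1/2$ along every path, e.g., $\varepsilon_i=2^{-d_i-2}$.
\end{defn}

All agents are risk neutral, and buyers have quasilinear utilities.

\begin{defn}
The auction is \emph{incentive compatible} (IC) if, whatever the others do, each buyer maximizes her expected utility by bidding truthfully, and each intermediary maximizes her expected commission by announcing everything to all her children. It is \emph{individually rational} (IR) if a truthful buyer always has non-negative expected utility.
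\end{defn}

\begin{defn}
The auction is \emph{$\rho$-efficient} on a class of markets if the expected value of its allocation, minus delivery costs, is at least $\rho W^*$ at every report profile of the class. Let $\rho^*(D,K)$ be the supremum of such $\rho$ over IC and IR commission auctions, on markets with $K$ commodities and depth at most $D$.
\end{defn}

\section{Incentive Compatibility}
The commission of $i$ has expectation $\varepsilon_iP_i$, so her incentives do not depend on the rate. By withholding information she lowers net valuations inside $B_i$ and changes no other. This suggests the following property.

\begin{defn}
A mechanism whose expected net payments depend only on the tree and the net valuations is \emph{subtree monotone} if
\begin{itemize}
\item[1)] deleting a subtree all of whose buyers have $y_j=0$ changes no expected net payment, and such buyers have $p_j=0$;
\item[2)] for the seller and for every intermediary $i$, $P_i$ does not decrease when the net valuation of a buyer in $B_i$ increases pointwise.
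\end{itemize}
\end{defn}

Raising the net valuations in $B_i$ one at a time shows that a subtree monotone mechanism is IC for intermediaries. For $i=s$, the second condition is revenue monotonicity in the sense of~\cite{goel14}.

A mechanism that never collects anything is subtree monotone, but it leaves intermediaries indifferent. In the spirit of~\cite{li22}, we call an auction \emph{non-degenerated} if an intermediary earns nothing when she informs nobody, and has positive expected commission whenever two buyers below her have nonzero net valuations.

\section{Case Study: The VCG Mechanism}
Suppose the buyers pay their VCG prices, with a fixed tie-breaking order, and the intermediaries receive commissions.

With identical commodities, unit demand and all-or-nothing invitations, this auction is efficient and IC. Every winner has the same net payment, namely the $(K+1)$th highest net value, or zero if there is none. When $i$ invites more agents, this price cannot fall. If it was positive, all $K$ units are sold both before and after. The number of winners outside $B_i$ cannot rise, so the number inside cannot fall. Hence $P_i$ does not decrease.

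Two heterogeneous commodities $g,g'$ are enough to break this. Let all costs be zero. A direct neighbor of the seller values $g'$ at $4$. An intermediary knows one buyer who values the pair at $6$ and another who values $g$ at $5$. If she invites only the first, that buyer wins and pays $4$. If she invites both, the second wins $g$ and pays $2$. The additional invitation raises welfare from $6$ to $9$ and halves her commission.

\section{Descending Label Auction}\label{sec:dla}
There is a simple way to make payments subtree monotone. List the buyers in depth-first order, and charge each the welfare that she adds to her predecessors. The charges in a subtree then telescope to the welfare that the subtree adds. However, a buyer will pay such a charge only in return for bundles that she wins against her predecessors. Different buyers face different submarkets, so their bundles conflict. We resolve the conflict by choosing the order, together with weights on the buyers, at random.

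\subsection{Labels and Claims}
Put $b_k=2^{-d_k}$ and $L=2\ln K$. For a buyer $j$, let $m_j=\max_Xy_j(X)$, and call $\mu_j=b_jm_j$ her \emph{strength}. Ties between buyers, and between allocations, are broken by fixed orders. A \emph{draw} consists of the following independent choices.
\begin{itemize}
\item Each buyer joins a \emph{reference set} $R$ with probability $1/2$.
\item Each intermediary $i$ gets a label $\lambda_i$ that is uniform on $[0,b_i]$.
\item Each buyer $j$ gets a label $\lambda_j$ with density $1/(L\lambda)$ on $[b_j/K^2,b_j]$.
\end{itemize}
Let $\alpha\ge\beta$ be the two highest strengths in $R$, taken as $0$ if missing. The strongest member of $R$ is the \emph{leader}. For a vector $t$ of non-negative buyer weights that vanishes on $R$, define
\begin{equation}\label{eq:phi}
\Phi(t)=\max_A\Big\{\sum_jt_jy_j(A_j)+(K-|A|)\frac{\alpha}{K^2}\Big\},
\qquad \Psi(t)=\min\{\Phi(t),K\beta\},
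\end{equation}
and let $A(t)$ be the maximizer. The reference set thus supplies a reserve $\alpha/K^2$ per winner and a cap $K\beta$.

\begin{defn}[Descending Weights]
Given a draw, set $t_j=\lambda_j$ if $j\notin R$ and the labels strictly decrease along the path from the seller's child down to $j$. Otherwise set $t_j=0$. Order the buyers depth-first, visiting the children of each node in increasing order of label.
\end{defn}

We write $t^j(z)$ for the vector that agrees with $t$ on the predecessors of $j$, gives $j$ the weight $z$, and gives later buyers weight zero.

A \emph{claim} $\nu$ is a non-negative measure on nonempty bundles. Its value to $j$ is $y_j(\nu)=\sum_X\nu(X)y_j(X)$. Its total mass may exceed one.

\begin{defn}[Claims and Charges]\label{def:claim}
A draw gives each buyer a claim $\nu_j$ and a charge $q_j$ as follows.
\begin{itemize}
\item If $\alpha>0$, the leader $j$ claims a bundle that maximizes $y_j$, with mass
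\[
b_j\Big(1+\frac1K\ln\min\{\alpha/\beta,K^2\}\Big),
\]
where $\alpha/0=\infty$. Her charge is $r(\alpha,\beta)=(1-1/K)\beta+\min\{\alpha/K,K\beta\}$.
\item If $\beta>0$, each buyer $j\notin R$ has
\begin{align}
\nu_j(X)&=t_j\int_0^{t_j}\mathbf 1\big[A_j(t^j(z))=X,\ \Phi(t^j(z))\le K\beta\big]\,\frac{dz}{z},\label{eq:claim}\\
q_j&=\Psi(t^j(t_j))-\Psi(t^j(0)).\label{eq:charge}
\end{align}
\end{itemize}
All other claims and charges are zero. Their expectations over the draw are $\bar\nu_j$ and $\bar q_j$.
\end{defn}

The integral is finite because the reserve prevents $j$ from winning at small $z$. Claims are supported on bundles of positive reported net value. In particular, they respect the catalogues.

\subsection{The Mechanism}
The claims of a single draw may be far from feasible. The key fact is that their expectations are feasible up to an absolute constant.

\begin{lemma}\label{lem:feasible}
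At every report profile, there is a distribution over allocations under which each buyer $j$ receives each nonempty bundle $X$ with probability exactly $\bar\nu_j(X)/5$.
\end{lemma}

To see why, move every label on the path of $j$ one step toward the seller, and give $j$ the label $z$. The submarket $t^j(z)$ becomes the market of all non-reference buyers whose labels decrease from the seller downward. That description no longer mentions $j$. Apart from a remainder of bounded mass, one weighted welfare maximization therefore serves all buyers at once.

\begin{framed}
\noindent\textbf{Descending Label Auction (DLA)}
\begin{itemize}
\item \textbf{Allocation policy:} Compute $\bar\nu_j$ and $\bar q_j$ from the reports, and sample an allocation from the distribution of Lemma~\ref{lem:feasible}.
\item \textbf{Payment policy:} A buyer $j$ who receives $X\ne\emptyset$ pays
\[
c_j(X)+y_j(X)\,\frac{\bar q_j}{y_j(\bar\nu_j)}.
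\]
Other buyers pay zero. Intermediary $i$ receives the fraction $\varepsilon_i$ of the net payments of $B_i$.
\end{itemize}
\end{framed}

\subsection{Theoretical Analysis}
Both incentive properties hold draw by draw.

\begin{lemma}\label{lem:truth}
Fix a draw and the other agents' reports. A buyer with net valuation $y_j$ maximizes $y_j(\nu_j)-q_j$ by reporting truthfully, and then $0\le q_j\le y_j(\nu_j)$.
\end{lemma}

\begin{lemma}\label{lem:mono}
Fix a draw, and let $i$ be the seller or an intermediary. Then $\sum_{j\in B_i}q_j$ does not decrease when the net valuation of a buyer in $B_i$ increases pointwise.
\end{lemma}

\begin{theorem}\label{thm:ic}
On every tree and for arbitrary valuations, the DLA is an IC, subtree monotone and non-degenerated commission auction. In every realization, truthful buyers have non-negative utility and the seller has non-negative revenue.
\end{theorem}

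The welfare guarantee discounts each buyer only by her own distance from the seller. Let
\[
\widetilde W=\max_A\sum_j4^{-d_j}y_j(A_j),
\]
and let $\widetilde W_{-1}$ be the same maximum without the strongest buyer.

\begin{theorem}\label{thm:welfare}
The DLA has expected welfare at least $\widetilde W/(180\ln K)$, and its expected net payments satisfy $P_s\ge\widetilde W_{-1}/(180\ln K)$. In particular, it is $4^{-D}/(180\ln K)$-efficient on trees of depth at most $D$.
\end{theorem}

The seller keeps at least half of $P_s$. Since $\widetilde W$ cannot fall when agents join, remote buyers never weaken the welfare guarantee that nearby buyers provide.

\section{Limits of Commission Auctions}\label{sec:lower}
We now show that no commission auction avoids an exponential loss. A buyer is \emph{single-minded} if she has one value for all supersets of a fixed bundle and value zero for all other bundles.

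\begin{theorem}\label{thm:lower}
Let $D\ge1$ and $K\ge2^{28D}$. If an IC and IR commission auction is $\rho$-efficient on trees of depth at most $D$, then
\[
\rho\le300\,(25/26)^D.
\]
This holds even with zero transaction costs, all-or-nothing invitations, and single-minded buyers whose bundles are known.
\end{theorem}

The proof starts from a variant of the example in Section~4, in which one intermediary forces a constant loss. It then replaces each of the three buyers by a whole submarket. Plain substitution does not give the required induction, because the auction can serve a submarket only when its internal state is favorable. We prevent this by building each submarket from many independent copies. The decision to serve it then says little about a typical copy. A variance bound shows that a constant number of copies suffices, which keeps $K$ singly exponential in $D$.

Theorems~\ref{thm:welfare} and~\ref{thm:lower} determine the order of the exponent.

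\begin{cor}\label{cor:tight}
As $K\to\infty$, uniformly over $D\ge\log_2\log_2K$,
\[
\rho^*(D,K)=2^{-\Theta(\min\{D,\log K\})}.
\]
\end{cor}

The loss comes from tying an intermediary's income to her own branch. Suppose instead that each intermediary receives a fixed share of \emph{all} net payments. The seller can then run the DLA on the net valuations as if every buyer were her child. Monotonicity of $P_s$ makes this IC, and it is $1/(180\ln K)$-efficient at every depth.

At constant depth, the logarithm in Theorem~\ref{thm:welfare} is necessary up to a factor $\log\log K$. Unlike Theorem~\ref{thm:lower}, this bound uses the intermediary's ability to announce only part of the catalogue.

\begin{prop}\label{prop:log}
$\rho^*(1,K)=O(\log\log K/\log K)$. This holds even with one intermediary, zero costs, and unit-demand buyers who each value all commodities equally.
\end{prop}

\section{Conclusions}
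Percentage commissions can support truthful diffusion for arbitrary valuations on any tree, at a welfare cost that does not depend on the number of agents. With complements, that cost grows exponentially in the number of layers until it is polynomial in the number of commodities.

Several questions remain. Our bounds on the loss per layer are $26/25$ and $4$, and we have not tried to optimize them. We do not know whether a factor growing with $K$ is needed at constant depth when invitations are all-or-nothing. The DLA relies on exact welfare maximization and is truthful only in expectation. Unlike the auction of~\cite{li22}, it is not claimed to match the revenue of VCG among the seller's neighbors. Finally, in networks other than trees an invitation can move a buyer from one branch to another, and our auction does not cover this case.

\appendix
\section*{Appendix}

\section{Omitted Proofs for Section~\ref{sec:dla}}
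We use three immediate consequences of~\eqref{eq:phi}.
\begin{itemize}
\item[(F1)] $\Phi$ is non-decreasing in the weights and in the net valuations. Moreover, $\Phi(0)=\alpha/K$ and $\Phi(t)\ge\sum_jt_jy_j(A_j)$ for every allocation $A$.
\item[(F2)] As a function of $\alpha$, $\Phi(t)$ is piecewise linear with slopes in $[0,1/K]$.
\item[(F3)] If $A_j(t)\neq\emptyset$, then $t_jy_j(A_j(t))\ge\alpha/K^2$. Otherwise, dropping $j$ would improve the objective.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
Split $\bar\nu_j$ into three parts. The \emph{leader part} comes from draws in which $j$ is the leader. The \emph{low part} comes from $z<b_j/K^2$ in~\eqref{eq:claim}, and the \emph{main part} comes from $z\ge b_j/K^2$.

\emph{Leader parts.} A draw has at most one leader, whose claim has mass at most $1+2\ln K/K<2$. The leader parts therefore have total mass at most $2$.

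\emph{Low parts.} Where the integrand of~\eqref{eq:claim} is nonzero for some $X\ne\emptyset$, (F3) and (F1) give
\[
\alpha/K^2\le zm_j\le\Phi(t^j(z))\le K\beta\le K\alpha .
\]
The integral of $dz/z$ over these $z$ is at most $3\ln K$. If such a $z$ is below $b_j/K^2$, then $\mu_j>\alpha$. If $j$ is the $\ell$th strongest buyer, this forces the $\ell$ strongest buyers to lie outside $R$. That event has probability $2^{-\ell}$ and is independent of the labels. Since $t_j\le\lambda_j$ and $\E\lambda_j\le1/L$, the low parts have total mass at most $\sum_{\ell\ge1}2^{-\ell}\cdot3\ln K/L=3/2$.

\emph{Main parts.} Consider the following \emph{joint sale}. Make a draw, with labels denoted by $\lambda'$, and give the seller an independent label $\lambda'_s$ that is uniform on $[0,1]$. Set $t'_j=\lambda'_j$ if $j\notin R$ and the labels strictly decrease along the whole path from $s$ to $j$, and set $t'_j=0$ otherwise. If $\beta=0$ or $\Phi(t')>K\beta$, sell nothing. Otherwise, give $A_j(t')$ to each buyer $j$ who satisfies
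\begin{equation}\label{eq:accept}
\lambda'_{\mathrm{parent}(k)}\le b_k\quad\text{for every agent $k\ne s$ on the path from $s$ to $j$, including $j$.}
\end{equation}
The result is always an allocation. We show that the law of $j$'s bundle, restricted to nonempty bundles, is her main part.

Let the path of $j$ be $s=k_{-1},k_0,\dots,k_d=j$, so that $b_{k_h}=2^{-h}$. Fix a set $R\not\ni j$ with $\beta>0$, and fix all labels off this path. Write $x_h=\lambda_{k_h}$. The main part is an integral over the region
\[
x_0>x_1>\dots>x_d>z\ge 2^{-d}/K^2,\qquad x_h\le2^{-h}\quad(0\le h\le d).
\]
The label densities and the factor $t_j/z=x_d/z$ in~\eqref{eq:claim} give it the density
\begin{equation}\label{eq:density}
\Big(\prod_{h=0}^{d-1}2^h\Big)\cdot\frac1{Lx_d}\cdot\frac{x_d}{z}
=\Big(\prod_{h=0}^{d-1}2^h\Big)\frac1{Lz}.
\end{equation}
Rename the variables by $\lambda'_{k_{h-1}}=x_h$ for $0\le h\le d$ and $\lambda'_j=z$, and keep the labels off the path. The region becomes exactly the part of the support of the joint sale in which the path labels decrease and~\eqref{eq:accept} holds. On this part, the density of the path labels in the joint sale is also~\eqref{eq:density}.

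It remains to check that $t^j(z)=t'$, ignoring ties between labels, which have probability zero. Both vectors give $j$ the weight $z$ and vanish on $R$. Take another buyer $j'\notin R$, whose path leaves that of $j$ at $k_{h-1}$ through a child $k'\ne k_h$. She precedes $j$ exactly when $\lambda_{k'}<x_h$. Hence her weight in $t^j(z)$ is $\lambda_{j'}$ if
\[
x_h>\lambda_{k'}>\dots>\lambda_{j'}
\]
along her path, and is zero otherwise. Since $x_h=\lambda'_{k_{h-1}}$ and the new labels decrease from $s$ to $k_{h-1}$, this is also her weight in $t'$. The two integrands therefore agree, as claimed.

To finish, run the joint sale with probability $1/5$. For each pair $(j,X)$, give $X$ to $j$ alone with probability equal to one fifth of the mass that her leader and low parts put on $X$. These probabilities sum to at most $(1+2+3/2)/5<1$. With the remaining probability, sell nothing.
\end{proof}

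\begin{proof}[Proof of Lemma~\ref{lem:truth}]
Charges are non-negative, by (F1) in the case of~\eqref{eq:charge}. A zero report gives a zero claim and a zero charge. It therefore suffices to prove that truthful reporting is optimal.

\emph{Case $j\in R$.} Let $\beta_0$ be the highest strength among the other members of $R$. If $\beta_0=0$, every nonzero report gives the same mass on a reported favorite bundle at no charge, so the truth is optimal.

Let $\beta_0>0$. As a function of the reported maximum value $m$, her mass $x(m)$ is zero below $\beta_0/b_j$ and jumps to $b_j$ there. It then has derivative $b_j/(Km)$ up to $K^2\beta_0/b_j$, and is constant afterwards. When she leads,
\[
\int_{[0,m]} z\,dx(z)=\beta_0+\frac{\min\{b_jm,K^2\beta_0\}-\beta_0}{K}=r(b_jm,\beta_0).
\]
So $x$ is a monotone single-parameter rule and the charge is its truthful payment~\cite{myerson81}. At the jump she is indifferent, so tie-breaking is harmless. A misreport can also change the claimed bundle, but no bundle is worth more than $m_j$ to her.

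\emph{Case $j\notin R$.} Her report does not affect $\alpha$, $\beta$, the weights or the order. Assume that $\beta>0$ and $\tau=t_j>0$, since otherwise she gets nothing. Let $g(X)$ be the maximum of the objective in~\eqref{eq:phi} at weights $t^j(0)$, subject to $A_j=X$. Put $\pi(X)=g(\emptyset)-g(X)$. These numbers do not depend on her report, and $\pi(X)\ge\alpha/K^2>0$ for $X\ne\emptyset$. For a report $y$, the bundle $X_y(z)=A_j(t^j(z))$ attains
\[
u_y(z)=\max_X\{zy(X)-\pi(X)\}=\Phi(t^j(z))-\Phi(t^j(0)).
\]
The function $u_y$ is convex, piecewise linear, non-decreasing, and zero near $0$. Almost everywhere, $u_y'(z)=y(X_y(z))$.

First ignore the cap. Consider the rule that gives the bundle $X_y(z)$ at price $\pi(X_y(z))/z$, integrated against $\tau\,dz/z$ on $(0,\tau)$. It is truthful, because $X_y(z)$ maximizes $y(X)-\pi(X)/z$ for every $z$. Its total charge is
\[
\tau\int_0^\tau\frac{zu_y'(z)-u_y(z)}{z^2}\,dz=\tau\Big[\frac{u_y(z)}{z}\Big]_{0}^{\tau}=u_y(\tau).
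\]

Now let $Q=K\beta-\Phi(t^j(0))$. If $Q\le0$, every report has a zero charge and a zero claim, since $u_y(z)=0$ and $X_y(z)\ne\emptyset$ hold together for at most one $z$.

If $Q>0$, let $\kappa\in(0,1]$ be the largest number with $u_y(\kappa\tau)\le Q$. We have $X_{\kappa y}(z)=X_y(\kappa z)$, and $dz/z$ is invariant under scaling. Hence \eqref{eq:claim} and \eqref{eq:charge} are exactly the outcome of the uncapped rule at the report $\kappa y$. In particular, every report yields an outcome of the uncapped rule with charge at most $Q$.

Let $y$ be the true net valuation. Write $(\nu,q)$ for its outcome and $(\nu',q')$ for the outcome of any other report. Truthfulness of the uncapped rule at $\kappa y$ gives
\[
\kappa\big(y(\nu)-y(\nu')\big)\ge q-q'.
\]
If $\kappa=1$, this is the desired inequality. If $\kappa<1$, then $q=Q\ge q'$, so $y(\nu)-y(\nu')\ge(q-q')/\kappa\ge q-q'$.
\end{proof}

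\begin{proof}[Proof of Lemma~\ref{lem:mono}]
The buyers of $B_i$ are consecutive in the order. Let $t^-$ be $t$ restricted to the buyers before them, and let $t^+$ also include $B_i$. The charges~\eqref{eq:charge} in $B_i$ telescope to
\[
F=\min\{\Phi(t^+),K\beta\}-\min\{\Phi(t^-),K\beta\}.
\]
The total charge of $B_i$ is $F+r(\alpha,\beta)$ if the leader is in $B_i$, and $F$ otherwise. This also holds when $\beta=0$, where both terms vanish.

Raise $y_j$ for some $j\in B_i$. If $j\notin R$, then only $\Phi(t^+)$ can change, and it does not decrease.

If $j\in R$, then only $\alpha$, $\beta$ and the identity of the leader can change, and $\alpha$ and $\beta$ do not decrease. We use two observations.
\begin{itemize}
\item Both $F$ and $r$ are non-decreasing in $\beta$. For $F$, this is because $\Phi(t^+)\ge\Phi(t^-)$.
\item $F+r$ is non-decreasing in $\alpha$. By (F2), it suffices to check this for $\min\{\alpha/K,K\beta\}-\min\{\Phi(t^-),K\beta\}$. While $\alpha/K<K\beta$, the first term has slope $1/K$ and the second has slope at most $1/K$. Afterwards both equal $K\beta$, because $\Phi(t^-)\ge\alpha/K$.
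\end{itemize}
If the leader after the change is outside $B_i$, then she was the leader before and $\alpha$ is unchanged, so the first observation applies. Otherwise the new total is the new value of $F+r$. This is at least the old value of $F+r$, which is at least the old total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ic}]
By Lemma~\ref{lem:truth}, $0\le\bar q_j\le y_j(\bar\nu_j)$ for the reported $y_j$. The payment policy therefore gives $p_j=\bar q_j/5$, and a realized net payment lies between $0$ and the reported net value of the bundle received. This proves the claim on buyers' utilities. The seller's revenue is non-negative because she passes on at most half of each net payment.

Now let $y_j$ be the true net valuation. Under any report, the expected utility of $j$ is at most $(y_j(\bar\nu_j)-\bar q_j)/5$, because $v_j-c_j\le y_j$ on her catalogue. Under the truthful report equality holds, because she then receives only bundles of positive net value. The law of the draw does not depend on her report, so Lemma~\ref{lem:truth} gives IC for buyers.

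A buyer with $y_j=0$ has no claim and no charge, and affects nobody else's. Deleting a subtree of such buyers also leaves the weights and the relative order of the others unchanged. Together with Lemma~\ref{lem:mono}, this gives subtree monotonicity, and hence IC for intermediaries.

Finally, suppose that $B_i$ contains two buyers of positive strength. With positive probability, $R$ consists of exactly these two, and the leader is then charged at least $\beta>0$. Hence $P_i>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:welfare}]
By adding buyers with zero valuation, assume that there are at least two buyers. Let $\mathcal E$ be the event that the two strongest buyers are in $R$. It has probability $1/4$. All expectations below are conditional on $\mathcal E$, under which $\alpha$ and $\beta$ are the two highest strengths in the market.

Every buyer outside $R$ has $t_jm_j\le\mu_j\le\beta$. For each allocation $A$, the sum $\sum_jt_jy_j(A_j)$ is therefore at most $K\beta$, and by (F1) it is at most $\Psi(t)$.

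Consider a buyer $j$ other than the two strongest. With probability $2^{-d_j-1}$, she is outside $R$ and every intermediary $i$ above her has $\lambda_i>b_i/2$. The labels on her path then decrease, whatever $\lambda_j$ is. Thus
\[
\E t_j\ge2^{-d_j-1}\cdot\frac{b_j(1-K^{-2})}{2\ln K}\ge\frac{4^{-d_j}}{6\ln K}.
\]
Since $4^{-d_j}m_j\le\mu_j$ for the two strongest buyers, we obtain
\begin{equation}\label{eq:w}
\widetilde W\le2\alpha+6\ln K\cdot\E\Psi(t),\qquad
\widetilde W_{-1}\le\beta+6\ln K\cdot\E\Psi(t).
\end{equation}

The leader's claim is worth at least $\alpha$. By Lemma~\ref{lem:truth}, the other claims are worth at least their charges, which sum to $\Psi(t)-\Psi(0)\ge0$. As $\Psi(0)\le\alpha$, all claims together are worth at least $\max\{\alpha,\Psi(t)\}$. Likewise $r(\alpha,\beta)\ge\max\{\beta,\Psi(0)\}$, so all charges together are at least $\max\{\beta,\Psi(t)\}$.

By~\eqref{eq:w} and $2+6\ln K\le9\ln K$, these two totals have conditional expectations at least $\widetilde W/(9\ln K)$ and $\widetilde W_{-1}/(9\ln K)$, respectively. Both totals are non-negative outside $\mathcal E$. Multiplying by $\Pr[\mathcal E]=1/4$ and by the scaling factor $1/5$ completes the proof.
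\end{proof}

\section{Omitted Proofs for Section~\ref{sec:lower}}
All costs in the lower bound instances are zero. We first record that a truthful auction must collect payments from a buyer with a Pareto value.

\begin{lemma}\label{lem:pareto}
Fix the other agents' reports in an IC commission auction. Suppose that a buyer has value $v$ if she is served and zero otherwise, where $\Pr[v>z]=(w/z)^a$ for $z\ge w>0$, and $a>1$. Let $x(v)$ be her probability of being served and $p(v)$ her expected payment. Then
\[
\E p(v)\ge(1-1/a)\,\E[vx(v)]-w\,\E x(v).
\]
\end{lemma}
\begin{proof}
By~\cite{myerson81}, IC implies that $x$ is non-decreasing and that her utility is $u(v)=u(w)+\int_w^vx(z)\,dz$. The tail probability at $z$ is $z/a$ times the density, so $\E u(v)=u(w)+\E[vx(v)]/a$. Since $p(w)\ge0$, we have $u(w)\le wx(w)\le w\,\E x(v)$. Now use $p=vx-u$.
\end{proof}

\subsection*{The hard market}
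Put $\eta=1/48$, $N=2/\eta^2=4608$ and $n=64^D$. We define forests, called \emph{modules}, each with a height and a scale.

A module of height $0$ and scale $w$ is a \emph{cell} of $n$ buyers, each of whom is a root. Their values are independent, with $\Pr[v>z]=(w/z)^3$ for $z\ge w$.

A module of height $h\ge1$ and scale $w$ is a disjoint union of $N$ \emph{gadgets}. A gadget consists of an intermediary $i$ and three modules $H_1,H_2,H_3$ of height $h-1$, with scales $6w$, $4w$ and $3w$.
\begin{itemize}
\item The roots of $H_1$ and $H_2$ are the children of $i$. The roots of the gadget are $i$ and the roots of $H_3$.
\item Every cell of $H_1$ \emph{conflicts} with every cell of $H_2$ and with every cell of $H_3$.
\item The gadget has a fair coin $\omega\in\{0,1\}$. In the report profile, $i$ always invites the roots of $H_1$, and invites those of $H_2$ exactly when $\omega=1$.
\end{itemize}

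The market is a module of height $D$ and scale $1$, whose roots are the seller's children. Its depth is $D$. There is one commodity for each cell and one for each conflicting pair of cells. A buyer wants the commodity of her cell together with those of all conflicting pairs that contain her cell. She is \emph{served} if she receives this whole bundle. Thus a set of buyers can be served together exactly when their cells are distinct and no two conflict.

There are $(3N)^D\le2^{14D}$ cells, so at most $2^{28D}$ commodities are used. Any further commodities are unwanted.

All coins and values are independent, and they are drawn even in parts of the tree that are not reached. For a module or gadget $H$, let $\theta_H$ denote the coins and values inside it. Define $U_h=96\,n^{1/3}(25N/4)^h$.

\begin{lemma}\label{lem:module}
Fix an IC and IR commission auction, and a module $H$ of height $h$ and scale $w$. Let the coins and values outside $H$ have any distribution that is independent of $\theta_H$ and under which the roots of $H$ are always reached. Put
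\[
a(\theta_H)=\Pr[\text{some buyer of $H$ is served}\mid\theta_H].
\]
Then the expected total payment of the buyers of $H$ is at most
\[
wU_h\big(\E a+\eta\|a\|_2\big),\qquad\text{where }\|a\|_2=(\E a^2)^{1/2}.
\]
\end{lemma}
\begin{proof}
We use induction on $h$. For $h=0$, let $wZ$ be the highest value in the cell. Then
\[
\E Z^2\le n^{2/3}+\int_{n^{2/3}}^\infty nz^{-3/2}\,dz=3n^{2/3}.
\]
At most one buyer of the cell is served. By IR and the Cauchy--Schwarz inequality, the expected payment is at most $w\,\E[Za]\le2wn^{1/3}\|a\|_2=wU_0\eta\|a\|_2$.

Let $h\ge1$. For each of the $N$ gadgets $G$ that make up $H$, put
\[
a_G=\E[a\mid\theta_G],\qquad \sigma_G^2=\mathrm{Var}(a_G),\qquad \gamma_G=\E a+\sqrt2\,\sigma_G .
\]
The gadgets are independent, so the functions $a_G-\E a$ are the projections of $a$ onto mutually orthogonal subspaces. Hence $\sum_G\sigma_G^2\le\|a\|_2^2$. By Cauchy--Schwarz,
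\begin{equation}\label{eq:gamma}
\sum_G\gamma_G\le N\,\E a+\sqrt{2N}\,\|a\|_2=N\big(\E a+\eta\|a\|_2\big).
\end{equation}

Fix a gadget $G$, with coin $\omega$ and modules $H_1,H_2,H_3$. Each value of the coin has probability $1/2$, so $\E[(a_G-\E a)^2\mid\omega]\le2\sigma_G^2$. The triangle inequality gives
\begin{equation}\label{eq:cond}
\E[a_G\mid\omega]\le\E[a_G^2\mid\omega]^{1/2}\le\gamma_G .
\end{equation}

For each $H_k$ that is reached in state $\omega$, define
\[
a_k^\omega(\theta_{H_k})=\Pr[\text{some buyer of $H_k$ is served}\mid\omega,\theta_{H_k}],
\qquad e_k^\omega=\E a_k^\omega ,
\]
and let $T_k^\omega$ be the expected payment of $H_k$ given $\omega$. Serving a buyer of $H_k$ serves a buyer of $H$, so $0\le a_k^\omega\le\E[a_G\mid\omega,\theta_{H_k}]$. By Jensen's inequality and~\eqref{eq:cond}, $\|a_k^\omega\|_2\le\gamma_G$.

Conditional on $\omega$, the data outside $H_k$ are still independent of $\theta_{H_k}$, whose law is unchanged. The induction hypothesis therefore gives
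\begin{equation}\label{eq:ind}
T_k^\omega\le w_k\,wU_{h-1}\,(e_k^\omega+\eta\gamma_G),\qquad(w_1,w_2,w_3)=(6,4,3).
\end{equation}
Buyers of $H_1$ are never served together with buyers of $H_2$ or $H_3$. By~\eqref{eq:cond},
\begin{equation}\label{eq:excl}
e_1^0+e_3^0\le\gamma_G,\qquad e_1^1+e_2^1\le\gamma_G,\qquad e_1^1+e_3^1\le\gamma_G .
\end{equation}

The intermediary of $G$ can turn state $1$ into state $0$ by withholding invitations. Her IC constraint, averaged over all other coins and values, gives $T_1^0\le T_1^1+T_2^1$. We apply this to half of $T_1^0$, and then use \eqref{eq:ind} and \eqref{eq:excl}. Twice the expected payment of $G$ is
\begin{align*}
T_1^0+T_3^0+T_1^1+T_2^1+T_3^1
&\le\tfrac12T_1^0+T_3^0+\tfrac32T_1^1+\tfrac32T_2^1+T_3^1\\
&\le wU_{h-1}\big(3e_1^0+3e_3^0+9e_1^1+6e_2^1+3e_3^1+24\eta\gamma_G\big)\\
&\le wU_{h-1}\big(3+6+3+\tfrac12\big)\gamma_G .
\end{align*}
So $G$ pays at most $\frac{25}{4}wU_{h-1}\gamma_G$ in expectation. Summing over $G$ and using~\eqref{eq:gamma} completes the induction.
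\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In a cell of scale $w$, the highest value exceeds $wn^{1/3}$ with probability $1-(1-1/n)^n\ge1/2$. Its expectation is thus at least $wn^{1/3}/2$. In a gadget, we can use $H_1$ when $\omega=0$, and both $H_2$ and $H_3$ when $\omega=1$. This multiplies the scale by $(6+7)/2$ on average. By induction,
\[
\E W^*\ge V:=\tfrac12n^{1/3}(13N/2)^D .
\]

Apply Lemma~\ref{lem:module} to the whole market. Since $a\le1$, the expected total payment is at most
\[
(1+\eta)U_D=196\,(25/26)^D\,V .
\]

Next apply Lemma~\ref{lem:pareto}, with exponent $3$, to every buyer who is reached. Each cell serves at most one buyer. The scales of all cells sum to $(13N)^D$, which equals $2^{1-D}V$ because $n^{1/3}=4^D$. Hence the expected total payment is at least
\[
\tfrac23\,\E[\text{welfare}]-2^{1-D}V\ \ge\ \big(\tfrac23\rho-2^{1-D}\big)V .
\]
Comparing the two bounds gives $\rho\le294\,(25/26)^D+3\cdot2^{-D}\le300\,(25/26)^D$.
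\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Apply Theorem~\ref{thm:lower} at depth $\min\{D,\lfloor(\log_2K)/28\rfloor\}$, which tends to infinity with $K$. This gives $\log(1/\rho^*)=\Omega(\min\{D,\log K\})$.

Theorems~\ref{thm:ic} and~\ref{thm:welfare} give $\log_2(1/\rho^*)\le2D+\log_2(180\ln K)=O(D)$.

Finally, consider giving the buyer with the largest $m_j$, if it is positive, a bundle that maximizes $y_j$, for a net payment equal to the second largest $m_j$. This second-price auction is IC and IR for buyers, and it is $1/K$-efficient. Raising a net valuation in $B_i$ neither lowers the price nor moves the winner out of $B_i$, so it is subtree monotone. Hence $\rho^*\ge1/K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Let $K\ge8$. Put $J=\lfloor\log_2K\rfloor$, $h=\lceil\log_2J\rceil\ge2$, $\delta=2^{-h}$ and $n=2^J/\delta$. Form disjoint classes $\ell=1,\dots,J$ of commodities, where class $\ell$ has $k_\ell=2^{J-\ell}$ members.

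One intermediary knows $n$ buyers, each of whom has a single value for every nonempty bundle. Independently, each buyer draws class $\ell$ with probability $2^{-\ell}$. Her value is then $v=2^\ell Z$, where $\Pr[Z>z]=z^{-h/(h-1)}$ for $z\ge1$. With the remaining probability she has no class and value zero. Fix a $\rho$-efficient, IC and IR commission auction. We compare two ways of announcing the sale.

\emph{Full catalogues.} The mechanism sees only the independent values. By~\cite{myerson81}, IC and IR bound each buyer's expected payment by $\sup_p p\Pr[v\ge p]$. For every $p>0$,
\[
p\Pr[v\ge p]\le\sum_{\ell:\,2^\ell\ge p}p2^{-\ell}+\sum_{\ell:\,2^\ell<p}(2^\ell/p)^{1/h}
\le2+\frac1{1-2^{-1/h}}\le2+2h\le3h .
\]
The expected total payment is therefore at most $3hn$.

\emph{Each buyer hears only of her own class.} Call a buyer with a class \emph{high} if $Z\ge\delta^{-(h-1)/h}$. Given her class, this has probability $\delta$, and $\E[Z\,\mathbf 1_{\mathrm{high}}]=h\delta^{1/h}=h/2$.

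To bound $W^*$, give the commodities of each class to its high buyers at random. For a high buyer of class $\ell$, the number $Y$ of other high buyers in her class has mean at most $n2^{-\ell}\delta=k_\ell$. By Jensen's inequality, she is served with probability at least $\E[k_\ell/(Y+k_\ell)]\ge1/2$. Therefore $\E W^*\ge nJh/4$.

Condition on the classes and apply Lemma~\ref{lem:pareto} with exponent $h/(h-1)$. At most $k_\ell$ buyers of class $\ell$ are served. The expected total payment is thus at least
\[
\frac1h\cdot\rho\,\frac{nJh}4-\sum_{\ell=1}^J2^\ell k_\ell=nJ\Big(\frac\rho4-\delta\Big).
\]

At every realization, the intermediary's IC constraint says that the restricted catalogues yield no more expected payment than the full ones. Hence $J(\rho/4-\delta)\le3h$. Since $\delta\le1/J$, we conclude that $\rho\le(12h+4)/J$.
\end{proof}
\end{document}
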